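# POLYNOMIAL SEARCH CURVES FOR THE $L_2$-PENALTY FUNCTION AND THE HÖLLIG–KOCH CONJECTURE IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progress of a curvilinear search on the $L_2$-penalty function is governed by the order to which the search curve follows the constraints. Höllig and Koch conjectured that polynomial curves of degree $d$ approximate a generic curve in $\mathbb R^3$ to order $\lceil 3d/2\rceil$. We prove that order $\lfloor 3d/2\rfloor$ is generically attained for every $d\ge2$, which establishes the three-dimensional conjecture for all even degrees. We also show that the conjecture is false for $d=5$: on an open set of curves the best order is 7, not 8. As a consequence, for two generic constraints in three variables and even $d$, a fixed small decrease of the penalty function with parameter $\mu$ takes $\Theta(\mu^{-1/(3d)})$ arcs of degree $d$, if the arcs must stay in the initial level set. For $m$ generic constraints in at least $2m+1$ variables, $O(\mu^{-1/(4d)})$ arcs suffice.

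## 1. Introduction.

We study how closely a polynomial search curve can follow the constraints of the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. The question arises when (1.1) is solved through the penalty function $p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2$. For small $\mu$ the level sets of $p_\mu$ are thin curved tubes, and a straight line soon leaves them.

Coleman and Yuan [4] address this difficulty with a search curve along which $c$ changes by $O(t^3)$ instead of $O(t^2)$. The same order is achieved by the quadratic Taylor polynomial of their curve. More generally, a Taylor polynomial of degree $d$ achieves order $d+1$. But the parametrization of a search curve is free, and this freedom can be used to raise the order. Our aim is to find out by how much.

When $m=n-1$ the feasible set is a curve, and the question is a long-standing problem of approximation theory. De Boor, Höllig and Sabin [1] show that planar cubics can achieve order 6. By counting parameters, Höllig and Koch [8, 9] conjecture that a generic curve in $\mathbb R^n$ can be interpolated by a polynomial curve of degree $d$ at

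$$d+1+\left\lfloor\frac{d-1}{n-1}\right\rfloor \tag{1.2}$$

nearby points, with approximation order (1.2). Rababah [15, 16] conjectures the same order. The difficulty is that the interpolation equations are nonlinear, and the solution must be real and regularly parametrized.

In the plane the conjecture is known for $d\le5$; see Scherer [17] and Jaklič, Kozak, Krajnc and Žagar [10]. Brysiewicz [2] uses a parity count to find real, possibly singular, osculating plane curves for squarefree $d$. Kozak and Žagar [12] treat the case $d=n$. In $\mathbb R^3$, where (1.2) equals $\lceil 3d/2\rceil$, the conjectured order is known for cubics [8] and quartics [3]. To our knowledge no higher degree has been settled there. The general construction of Rababah [16] gives an order of about $6d/5$.

We prove two results in $\mathbb R^3$. Here *generic* means that the Taylor coefficients of the curve at the given point, up to a fixed order, lie in an open dense set.

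1. For every $d\ge2$, a generic curve can be interpolated at any $\lfloor 3d/2\rfloor$ nearby points, with that approximation order. Thus the conjecture is true for every even degree, and its order cannot be improved.
2. For $d=5$ there is an open set of curves, containing $(s,\,s^2-s^6,\,s^3)$, for which the best order is exactly 7. Thus the conjecture is false, and no genericity hypothesis repairs it.

We then convert orders into counts of search arcs for $p_\mu$. Jarre [11] bounds the number of segments of a descent path from below for a particular unconstrained function. Goyens and Grapiglia [7] give upper bounds on the evaluation complexity of the quadratic penalty method. Our counts are local and geometric: they concern a fixed $\mu$ and paths which stay in the initial level set.

Section 2 relates search curves to Taylor coefficients. The positive result is proved in section 3 and the counterexample in section 4. Section 5 gives the step counts, and section 6 contains concluding remarks.

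## 2. Search Curves.

In this section we define the quantity to be estimated. Lemma 2.1 reduces it to two approximation properties, and Lemma 2.2 reduces these to algebra. The letter $K$ denotes positive constants independent of $\mu$.

**ASSUMPTION 2.1.** *The functions $f$ and $c$ are $C^\infty$ near $x_0$, $c(x_0)=0$, and $\nabla c(x_0)$ has full column rank. Moreover $Z^T\nabla f(x_0)\ne0$, where the columns of $Z$ are an orthonormal basis for the null space of $\nabla c(x_0)^T$.*

On a small closed ball $D$ about $x_0$, $\|c(x)\|$ is then comparable to the distance from $x$ to the feasible set. An *arc* is the restriction to a compact interval of a polynomial map $P:\mathbb R\to\mathbb R^n$ of degree at most $d$.

Fix a sufficiently small $D$, and then a sufficiently small $\Delta>0$. Let $N_d(\mu)$ be the least number of arcs in a continuous path which starts at $x_0$, stays in

$$\{x\in D:\ p_\mu(x)\le p_\mu(x_0)\}, \tag{2.1}$$

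and ends at a point where $p_\mu\le p_\mu(x_0)-\Delta$. For an integer $\kappa\ge2$ we consider two properties.

- $(U_\kappa)$ There is an $\eta>0$ such that every feasible $x$ near $x_0$ has a polynomial curve $P$ of degree at most $d$ with $P(0)=x$, $\nabla f(x)^TP'(0)\le-\eta$ and $c(P(t))=O(t^\kappa)$. The coefficients of $P$ are bounded independently of $x$.
- $(L_\kappa)$ Every arc in $D$ of diameter $h$ contains a point where $\|c\|\ge h^\kappa/K$.

If both hold, we say that degree $d$ has *order exactly* $\kappa$ at $x_0$.

**LEMMA 2.1.** *Suppose Assumption 2.1 holds and $\mu$ is small. Then $(U_\kappa)$ implies $N_d(\mu)\le K\mu^{-1/(2\kappa)}$, and $(L_\kappa)$ implies $N_d(\mu)\ge\mu^{-1/(2\kappa)}/K$.*

*Proof.* On the set (2.1) we have $\|c\|\le K\sqrt\mu$. Under $(L_\kappa)$ each arc therefore has diameter $O(\mu^{1/(2\kappa)})$. The path must decrease $f$ by $\Delta$, so its ends are at least $\Delta/K$ apart. This gives the lower bound.

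Under $(U_\kappa)$, let $L=2\Delta/\eta$, $s_k=L(k/N)^2$ and $h_k=s_{k+1}-s_k$. From a feasible point $x_k$, follow its curve $P$ for $0\le t\le h_k$. Then move along a segment, of length $O(h_k^\kappa)$, to a nearest feasible point $x_{k+1}$. The whole path has length $O(L)$, so it stays near $x_0$.

For large $N$, induction on $k$ gives

$$f\le f(x_0)-\tfrac\eta2(s_k+t),\qquad \|c\|\le Kt^\kappa$$

on the curve. The same bounds hold on the segment with $t=h_k$. We have $t\le2L/N$ and $t^2/(s_k+t)\le h_k^2/s_{k+1}\le4L/N^2$. Hence $t^{2\kappa}\le K(s_k+t)N^{-2\kappa}$.

Thus the $2N$ arcs stay in (2.1) once $N\ge K\mu^{-1/(2\kappa)}$. Finally, $p_\mu(x_N)=f(x_N)\le f(x_0)-\Delta$. ∎

From here until section 5 we take $n=3$ and $m=2$. We choose coordinates in which $x_0=0$ and the feasible set is the curve $(s,g(s))$, with $g=(g_2,g_3)$. The *jet* $j_kg\in\mathbb R^{2k}$ is the list of Taylor coefficients of $g$ at 0 of orders $1,\dots,k$.

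The polynomial curves of degree at most $d$ with $P(0)=0$ and $P_1'(0)=1$ form an affine space of dimension $3d-1$. On this space define the polynomial map

$$J_k(P)=j_k\big[(P_2,P_3)\circ P_1^{-1}\big].$$

Its image is invariant under rescaling of $s$, invertible linear changes of $(g_2,g_3)$, and addition of linear functions to $g$.

**LEMMA 2.2.** *(i) Suppose $j_{\kappa-1}g$ is a regular value in the image of $J_{\kappa-1}$. Then $(U_\kappa)$ holds. Moreover, any $\kappa$ points of the feasible curve near 0, counted with multiplicity, are interpolated by a regular arc. If they lie over an interval of length $h$, the error over that interval is $O(h^\kappa)$.*

*(ii) If $j_\kappa g$ is not in the closure of the image of $J_\kappa$, then $(L_\kappa)$ holds.*

*Proof.* (i) Apply a smooth local right inverse of $J_{\kappa-1}$ to the jets of $g$ at points near 0. After a translation, and a change of sign of $t$ if needed, this gives $(U_\kappa)$.

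Next add free constants to $P_2$ and $P_3$. Consider the divided differences of $(P_2,P_3)\circ P_1^{-1}-g$ of orders $0,\dots,\kappa-1$ at the given nodes. They depend smoothly on the nodes and on $P$. When all nodes are 0, they vanish at some $P^0$ and their derivative with respect to $P$ is surjective there. The implicit function theorem gives an interpolant near $P^0$. The $\kappa$th derivative of its graph is uniformly bounded, which yields the error estimate.

(ii) For an arc $P$, let $h$ be the length of the range of $P_1$, and let $\epsilon=\max\|(P_2,P_3)-g(P_1)\|$. The diameter of the arc is $O(h+\epsilon)$, so it suffices to prove $\epsilon\ge h^\kappa/K$. Suppose instead that a sequence of arcs shrinking to 0 has $\epsilon=o(h^\kappa)$.

Parametrize each arc on an interval of length 1. By the mean value theorem we may place $t=0$ at a point of the interval where $|P_1'|\ge h$. Put $s_0=P_1(0)$ and $X=(P_1-s_0)/h$. Then $X$ has bounded coefficients and $|X'(0)|\ge1$. So the first $\kappa$ Taylor coefficients of $X^{-1}$ are bounded.

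Let $\tilde g$ be the Taylor polynomial of $g$ at $s_0$ of degree $\kappa$. The polynomial $r=(P_2,P_3)-\tilde g(P_1)$ has bounded degree and is $o(h^\kappa)$ on the interval, so its coefficients are $o(h^\kappa)$. Near $t=0$ the arc is the graph of

$$\tilde g(s)+r\big(X^{-1}((s-s_0)/h)\big).$$

The $k$th Taylor coefficient of the second term at $s_0$ is $o(h^{\kappa-k})$. Hence $j_\kappa g$ is a limit of points in the image of $J_\kappa$, a contradiction. ∎

## 3. The Attainable Order.

In this section we prove that order $\lfloor3d/2\rfloor$ is generically attained. Rescaled about a point of nonzero torsion, a space curve tends to the twisted cubic $(s,s^2,s^3)$. The idea of solving a limiting problem and then perturbing it is standard in geometric interpolation [1, 10]. The exact parametrization $(t,t^2,t^3)$ does not serve here, because for large $d$ the linearized equations are rank deficient there.

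We construct a different solution in Lemmas 3.1 and 3.2, and show in Lemma 3.3 that it has full rank. It may have a cusp at $t=0$. We prove in Lemma 3.4 that such a cusp disappears under a generic perturbation.

Let $d\ge3$ and put

$$q=\lfloor d/2\rfloor,\qquad \kappa_2=\lfloor3d/2\rfloor,\qquad \kappa_3=\lceil3d/2\rceil .$$

We use the following form of the Riemann existence theorem; see Lando and Zvonkin [13, Chapters 1 and 2]. Every connected graph drawn on the sphere, with loops allowed, is isomorphic to $\beta^{-1}([0,1])$ for a rational function $\beta$ with these properties:

- The zeros of $\beta$ are the vertices, with multiplicity equal to the vertex degree.
- The zeros of $\beta-1$ are double, and there is one on each edge.
- Each face contains one pole, of order equal to the number of its sides.

Orientation-preserving isomorphisms between such drawings correspond to Möbius transformations carrying one function to the other. The mirror image corresponds to $\overline{\beta(\bar t)}$. The use of this theorem to make the difference of a cube and a square have small degree is due to Stothers [18] and Zannier [19].

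**LEMMA 3.1.** *There are real polynomials $U$ and $W$, of degrees $2d$ and $3d$, which vanish at 0 to the exact orders $\kappa_2$ and $\kappa_3$ and satisfy*

$$\deg(W^2+4U^3)\le4d. \tag{3.1}$$

*If $d$ is even, they can be chosen so that there is no $j\ge2$ for which both are polynomials in $t^j$.*

*Proof.* Let $(\sigma,\ell)=(q,q)$ if $d$ is even, and $(\sigma,\ell)=(q+1,q-1)$ if $d$ is odd. Around a central vertex draw $\ell$ consecutive empty loops, followed by $\sigma$ consecutive edges, which we call stems. At the free end of each stem attach an empty loop.

The central vertex has degree $k=\sigma+2\ell=3\kappa_2-2\kappa_3>0$. There are $\sigma=2d-\kappa_2$ other vertices, each of degree 3, and $2\sigma+\ell=3d-\kappa_3$ edges. Besides the outer face there are $2q$ faces, each with one side.

Place the central vertex at 0 and the pole of the outer face at $\infty$. The drawing has a reflection preserving both, so $\overline{\beta(\bar t)}=\beta(\lambda t)$ for some $\lambda$. The leading terms at $\infty$ show that $|\lambda|=1$. Replacing $\beta(t)$ by $\beta(\lambda^{1/2}t)$ makes $\beta$ real. Therefore

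$$\beta=t^kR^3/H,\qquad \beta-1=T^2/H,$$

with real polynomials $R,T,H$. Here $R$ and $T$ are monic of degrees $2d-\kappa_2$ and $3d-\kappa_3$, $R(0)T(0)\neq0$, and $\deg H=2q$.

Set $U=-t^{\kappa_2}R$ and $W=2t^{\kappa_3}T$. Then $W^2+4U^3=-4t^{2\kappa_3}H$, which has degree $2\kappa_3+2q=4d$.

Finally, $\beta=4U^3/(W^2+4U^3)$. If $U$ and $W$ were polynomials in $t^j$, the drawing would have a nontrivial rotation about the central vertex. For even $d$ this is impossible, since the stems form a single proper block in the cyclic order there. ∎

The next lemma rests on the classical relation among the covariants of a binary cubic. We verify it directly.

**LEMMA 3.2.** *There is a real polynomial $\xi$ of degree $d$, with $\xi(0)=0$, such that*

$$P=(\xi,\ \ \xi^2+U,\ \ \xi^3+3\xi U+W) \tag{3.2}$$

*has degree at most $d$. The vectors $V_0=(1,2P_1,3P_2)$ and $V_1=(P_1,2P_2,3P_3)$ satisfy $\det(V_0,V_1,P')\not\equiv0$.*

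*Proof.* By division write $W=-2\xi U+S$, with $\xi(0)=0$ and $\deg S\le2d$. Then

$$4U(UP_2-\xi S)=(W^2+4U^3)-S^2 .$$

By (3.1), $\deg(UP_2-\xi S)\le2d$. Hence $\deg(UP_2)\le3d$ and $\deg P_2\le d$. Next, $P_3=\xi P_2+S$, so

$$UP_3=P_2S+\xi(UP_2-\xi S).$$

The right side has degree at most $3d$. Thus $\deg P_3\le d$.

Regard (3.2) as a change of coordinates from $(\xi,U,W)$ to $(P_1,P_2,P_3)$. Its Jacobian determinant is 1. In the first set of coordinates, $V_0=(1,0,0)$ and $V_1=(\xi,2U,3W)$. The determinant is therefore $2UW'-3WU'$. Its coefficient of $t^{3d-1}$ is a nonzero multiple of $2\kappa_3-3\kappa_2\ne0$. ∎

We write $\xi^*$ and $P^*$ for the polynomials of Lemma 3.2, and put $g^*=(s^2,s^3)$.

Let $G$ be the complex vector space of pairs $g$ with $g_i\in\operatorname{span}\{s^i,\dots,s^{\kappa_3}\}$ for $i=2,3$. For $g\in G$ and $\xi=\xi_1t+\dots+\xi_dt^d$, consider the $d-2$ equations

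$$[t^k]\,g_i(\xi(t))=0,\qquad d<k<\kappa_i,\quad i=2,3, \tag{3.3}$$

where $[t^k]$ denotes the coefficient of $t^k$. To a solution we attach the curve $P=(\xi,P_2,P_3)$, where $P_i$ is $g_i(\xi)$ truncated after degree $d$. Its errors satisfy

$$e_i:=P_i-g_i(\xi)=O(t^{\kappa_i}).$$

By (3.2), the pair $(\xi^*,g^*)$ is a solution, and its curve is $P^*$.

**LEMMA 3.3.** *At $(\xi^*,g^*)$ the Jacobian of (3.3) with respect to $\xi$ has rank $d-2$.*

*Proof.* We omit the stars. Suppose numbers $\lambda_{ik}$ give a linear relation among the rows. Put

$$a_i(t)=\sum_{d<k<\kappa_i}\lambda_{ik}\,t^{\kappa_3-1-k},\qquad i=2,3.$$

Both polynomials have degree at most $\kappa_3-d-2$, and $a_2=O(t^{\kappa_3-\kappa_2})$. The relation says that the coefficients of $2\xi a_2+3\xi^2a_3$ of orders $\kappa_3-d-1,\dots,\kappa_3-2$ vanish. So there is a polynomial $a_1$ of degree at most $\kappa_3-d-2$ with

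$$a_1+2\xi a_2+3\xi^2a_3=O(t^{\kappa_3-1}).$$

Let $a=(a_1,a_2,a_3)$. Multiply this equation in turn by $1$, $\xi$ and $\xi'$, and use $e_i=O(t^{\kappa_i})$. We find that $a^TV_0$, $a^TV_1$ and $a^TP'$ are all $O(t^{\kappa_3-1})$. Each has degree at most $\kappa_3-2$, so each is zero. Lemma 3.2 now gives $a=0$. ∎

The complex solutions $(\xi,g)$ of (3.3) at which this Jacobian has full rank form a complex manifold. Let $\mathcal M$ be its connected component through $(\xi^*,g^*)$. The projection $\mathcal M\to G$ is a submersion.

For $h\ne0$ put $g_i^h(s)=h^{-i}g_i(hs)$. The connected group of these scalings preserves $\mathcal M$:

$$(\xi,g^h)\in\mathcal M\iff(h\xi,g)\in\mathcal M. \tag{3.4}$$

**LEMMA 3.4.** *The coefficient $\xi_1$ is not identically zero on $\mathcal M$.*

*Proof.* Let $j$ be the least index for which $\xi_j\not\equiv0$ on $\mathcal M$, and suppose $j\ge2$. The order $j^*$ of $\xi^*$ at 0 is at least $j$. We reach a contradiction in four steps.

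*Step 1: $\kappa_i/j>i$ for $i=2,3$.* It suffices to show $3j^*<\kappa_3$. Otherwise $P_3^*=0$ and $2j^*\ge d$.

If $2j^*>d$, then $P_2^*=0$ as well, and the determinant in Lemma 3.2 vanishes. If $2j^*=d$, then $j^*=q\ge2$, and $(\xi^*)^2$ is a multiple of $t^{2q}$ up to $O(t^{3q})$. This forces $\xi^*\in\operatorname{span}\{t^q,t^{2q}\}$. Then $P^*$, $U$ and $W$ are polynomials in $t^q$, contrary to Lemma 3.1.

*Step 2: a variation with $g$ fixed.* Near any point of $\mathcal M$ with $\xi_j\ne0$, choose a branch of $u=\xi(t)^{1/j}$. This is a local coordinate at $t=0$. We expand $e=(e_2,e_3)$ in powers of $u$; the coefficients are holomorphic functions of the point of $\mathcal M$. Let $E_0\in\mathbb C^2$ consist of the coefficients of $u^{\kappa_i}$ in $e_i$.

At $(\xi^*,g^*)$ we have $e=(U,\,3\xi^*U+W)$. Since $j^*\ge2$, both numbers $[t^{\kappa_i}]e_i$ are nonzero there. Choose product coordinates $(g,w)$ on a neighborhood in $\mathcal M$ where they remain nonzero, with $g$ in a small polydisc about $g^*$.

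Fix $(g,w)$ with $\xi_j\neq0$. For $|h|\le1$, the pair $g^h$ stays in the polydisc and is holomorphic at $h=0$. Let $\xi^h$ be the solution with coordinates $(g^h,w)$. The function $h\mapsto\xi^h_j$ has some finite order $v\ge0$ at 0.

By (3.4), $h\mapsto(h\xi^h,g)$ is a curve in $\mathcal M$ for $h\neq0$, and $g$ is constant on it. Along this curve the $i$th entry of $E_0$ is $h^{\alpha_i}$ times a holomorphic function which is nonzero at $h=0$, where

$$\alpha_i=i-(1+v)\kappa_i/j<0.$$

For small $h\ne0$, both entries of $dE_0/dh$ are therefore nonzero. If $d$ is even, then $\alpha_2\alpha_3(\alpha_3-\alpha_2)\ne0$, so the first and second derivatives of $E_0$ are linearly independent.

Near one such point, extend $d/dh$ to a holomorphic vector field $\partial$ on $\mathcal M$ with $\partial g=0$. We obtain an open set $\Omega\subset\mathcal M$ on which both entries of $\partial E_0$ are nonzero and

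$$\det(\partial E_0,\partial^2E_0)\ne0\qquad\text{if $d$ is even.} \tag{3.5}$$

We may assume that the coefficients $b_i=[s^i]g_i$ do not vanish on $\Omega$.

*Step 3: $j$ divides $\kappa_2$ and $\kappa_3$.* For a polynomial vector $Y=(Y_1,Y_2,Y_3)$ of degree at most $d$, define its normal part

$$\nu(Y)=\big(Y_i-Y_1P_i'/\xi'\big)_{i=2,3}.$$

Let $\delta$ be a tangent vector to $\Omega$. Differentiating $P=(u^j,\ g(u^j)+e(u))$ gives

$$\nu(\delta P)=(\delta g)(u^j)+\delta e, \tag{3.6}$$

where $\delta e$ is computed with $u$ fixed. Since $\mathcal M\to G$ is a submersion, $\delta g$ can be any element of $G$. In particular $\nu(\partial P)=\partial e$, whose entries have the exact orders $\kappa_2$ and $\kappa_3$. Furthermore,

$$\xi'\det(\nu(Y),\partial e)=\det(P',Y,\partial P), \tag{3.7}$$

and the right side is a polynomial in $t$ of degree at most $3d-1$.

Take $Y=\delta P$ with $\delta g=(s^r,0)$ and $r=\lceil\kappa_2/j\rceil-1$. This lies in $G$ by Step 1. Since $jr<\kappa_2$, the left side of (3.7) has the exact order $j-1+jr+\kappa_3$. This order is at most $3d-1=\kappa_2+\kappa_3-1$. Hence $j\lceil\kappa_2/j\rceil\le\kappa_2$, so $j$ divides $\kappa_2$.

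Exchanging the two entries shows that $j$ divides $\kappa_3$. For odd $d$ this is already a contradiction, since $\kappa_3=\kappa_2+1$.

*Step 4: even $d$.* Write $\kappa=\kappa_2=\kappa_3$ and

$$t=\theta u\Big(1+\sum_{k\ge1}\varepsilon_ku^k\Big),\qquad e=u^\kappa\sum_{k\ge0}E_ku^k.$$

We claim that $\varepsilon_k$ and $E_k$ vanish on $\Omega$ whenever $j\nmid k$. If not, let $l$ be the least index with $j\nmid l$ for which one of them is not identically zero.

Suppose $\nu(Y)=O(u^{\kappa-j})$. Then (3.7) has order at least $2\kappa-1=3d-1$, so it is a constant multiple of $t^{2\kappa-1}$. Since $\xi'=ju^{j-1}/(dt/du)$, it follows that

$$\det\big(u^{j-\kappa}\nu(Y),\,\Phi\big)\ \text{ is independent of }u,\qquad\text{where}\quad \Phi=\frac{\theta^{2\kappa}u^{\kappa-1}\,\partial e}{t^{2\kappa-1}\,dt/du}. \tag{3.8}$$

The series $\Phi$ has constant term $\partial E_0$. Below order $l$ it contains only powers of $u^j$. Its coefficient of $u^l$ is

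$$\Phi_l=\partial E_l-(2\kappa+l)\,\varepsilon_l\,\partial E_0 .$$

We make two choices of $Y$. First take $Y=\delta P$ with $\delta g=s^{\kappa/j-1}z$, where $z\in\mathbb C^2$ is arbitrary. By (3.6),

$$u^{j-\kappa}\nu(Y)=z+u^j\sum_k(\delta E_k)u^k.$$

Up to and including order $l$, this contains only powers of $u^j$. The coefficient of $u^l$ in (3.8) gives $\det(z,\Phi_l)=0$ for all $z$. Therefore $\Phi_l=0$, that is,

$$\partial E_l=(2\kappa+l)\,\varepsilon_l\,\partial E_0. \tag{3.9}$$

Second, put $\rho=3b_3/b_2$ and choose $\delta$ with $\delta g=(g_2'-2b_2s,\ g_3'-\rho g_2)\in G$. For $Y=-(1,\,2b_2P_1,\,\rho P_2)-\delta P$ we obtain

$$\nu(Y)=\frac{1}{ju^{j-1}}\frac{de}{du}-\delta e-(0,\rho e_2).$$

Below order $l$, the series $u^{j-\kappa}\nu(Y)$ contains only powers of $u^j$. Its coefficient of $u^l$ is $(\kappa+l)E_l/j$. Since $\Phi_l=0$, (3.8) yields

$$\det(E_l,\partial E_0)=0\quad\text{on }\Omega .$$

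Apply $\partial$ to this identity and use (3.9). We get $\det(E_l,\partial^2E_0)=0$. By (3.5), $E_l=0$ on $\Omega$, and then $\varepsilon_l=0$ by (3.9). This contradicts the choice of $l$ and proves the claim.

By the claim, multiplying $u$ by a $j$th root of unity multiplies $t$ by the same root and leaves $P$ unchanged. So $P$ is a polynomial in $t^j$ on $\Omega$. By the identity theorem the same is true on all of $\mathcal M$, and in particular for $P^*$. Then $U$ and $W$ are polynomials in $t^j$, contrary to Lemma 3.1. ∎

**THEOREM 3.1.** *Let $d\ge2$. A generic smooth curve in $\mathbb R^3$ has the following properties at the given point.*

*(i) Any $\lfloor3d/2\rfloor$ nearby points of the curve, counted with multiplicity, are interpolated by a real regular arc of degree at most $d$, with approximation order $\lfloor3d/2\rfloor$. Property $(U_{\lfloor3d/2\rfloor})$ holds.*

*(ii) Property $(L_{\lceil3d/2\rceil})$ holds.*

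*In particular, for every even $d$ the order is exactly $3d/2$, as conjectured by Höllig and Koch.*

*Proof.* Let $\kappa=\lfloor3d/2\rfloor$. We first show that $J_{\kappa-1}$ has dense image. For $d=2$ it is onto, so let $d\ge3$.

By Lemma 3.3, near $(\xi^*,g^*)$ the manifold $\mathcal M$ is parametrized by $g$ and two coefficients of $\xi$. Real parameters give real solutions. By Lemma 3.4, the holomorphic function $\xi_1$ is nonzero on a dense set of real parameters. At such a solution we may rescale $t$ so that $\xi_1=1$. Thus $j_{\kappa-1}g$ is in the image of $J_{\kappa-1}$ for a dense set of real $g\in G$ near $g^*$.

Now take any jet whose coefficient vectors of orders 2 and 3 are linearly independent. The invariances noted in section 2 bring it to the form $g=(s^2+\cdots,\ s^3+\cdots)$, and then $g^h\to g^*$ as $h\to0$. So this jet is in the closure of the image. Such jets are dense, and hence so is the image.

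A dense semialgebraic set contains an open dense set. The critical values of $J_{\kappa-1}$ form a semialgebraic set of measure zero, which is nowhere dense. Lemma 2.2(i) now proves (i).

For $k=\lceil3d/2\rceil$, the image of $J_k$ is semialgebraic of dimension at most $3d-1<2k$. It is therefore nowhere dense, and Lemma 2.2(ii) proves (ii). ∎

## 4. A Counterexample.

For odd $d$, Theorem 3.1 leaves a gap of one order. In this section we show that for $d=5$ both values occur on open sets of curves.

Consider the curves

$$g(s)=(s^2+as^6,\ \ s^3+bs^7), \tag{4.1}$$

and write $\xi=t+\alpha t^2+\beta t^3+\gamma t^4+\delta t^5$. The jet $j_7g$ lies in the image of $J_7$ exactly when the coefficients of $t^6$ and $t^7$ in $g(\xi)$ vanish for some real $\xi$. For (4.1) these conditions are

$$\begin{aligned}
2\delta+2\alpha\gamma+\beta^2+a&=0, & 2\alpha\delta+2\beta\gamma+6a\alpha&=0,\\
3\gamma+6\alpha\beta+\alpha^3&=0, & 3\delta+6\alpha\gamma+3\beta^2+3\alpha^2\beta+b&=0.
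\end{aligned} \tag{4.2}$$

**LEMMA 4.1.** *If $(a,b)=(-1,0)$, system (4.2) has no real solution. If $(a,b)=(0,0)$, its only real solution is zero. If $(a,b)=(0,-\frac32)$, it has a real solution with nonsingular Jacobian.*

*Proof.* The two equations on the left give

$$\gamma=-2\alpha\beta-\tfrac13\alpha^3,\qquad \delta=2\alpha^2\beta+\tfrac13\alpha^4-\tfrac12\beta^2-\tfrac12a.$$

The two on the right then become

$$\alpha\big[\tfrac13\alpha^4+\tfrac53\alpha^2\beta-\tfrac52\beta^2+\tfrac52a\big]=0, \tag{4.3}$$

$$\tfrac32\beta^2-3\alpha^2\beta-\alpha^4-\tfrac32a+b=0. \tag{4.4}$$

If $\alpha=0$, then $\beta^2=a-\frac23b$. If $\alpha\ne0$, adding the bracket in (4.3) to (4.4) gives

$$\big(\beta+\tfrac23\alpha^2\big)^2+\tfrac29\alpha^4=a+b.$$

The first two assertions follow. For the third, take $(\alpha,\beta)=(0,1)$. The Jacobian of (4.3)–(4.4) there is $\operatorname{diag}(-\frac52,3)$. ∎

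**THEOREM 4.1.** *Let $d=5$. For every smooth curve whose jet $j_7g$ is sufficiently close to that of $(s,\ s^2-s^6,\ s^3)$, the order is exactly 7. Hence the Höllig–Koch conjecture, which predicts order 8, is false. On another nonempty open set of curves the order is exactly 8.*

*Proof.* Let $g^0=(s^2-s^6,s^3)$. We show that $j_7g^0$ is not in the closure of the image of $J_7$.

Suppose that jets $g^{(k)}\to g^0$ have real solutions $\xi^{(k)}$. By linear changes tending to the identity, we may assume $g_i^{(k)}=s^i+O(s^{i+1})$. By Lemma 4.1 the sequence $\xi^{(k)}$ has no bounded subsequence. Therefore

$$h_k=\big(\max\{|\alpha_k|,\ |\beta_k|^{1/2},\ |\gamma_k|^{1/3},\ |\delta_k|^{1/4}\}\big)^{-1}\to0.$$

The polynomial $\xi^{(k)}(h_kt)/h_k$ is a solution for $(g^{(k)})^{h_k}$, and the corresponding maximum equals 1. Since $(g^{(k)})^{h_k}\to(s^2,s^3)$, a subsequence converges to a nonzero real solution of (4.2) with $a=b=0$. This contradicts Lemma 4.1. By Lemma 2.2(ii), $(L_7)$ holds for all jets near $j_7g^0$.

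Next let $A_k\in\mathbb R^2$ be the $k$th Taylor coefficient of $g$ at a point near 0. For $\xi=t+\gamma t^4+\delta t^5$, the condition for order 7 is the linear system $2\delta A_2+3\gamma A_3+A_6=0$. The vectors $A_2$ and $A_3$ are independent, so $(U_7)$ holds.

Finally, the third case of Lemma 4.1 and the implicit function theorem show that the image of $J_7$ contains an open set. A regular value in this set gives $(U_8)$ by Lemma 2.2(i). Property $(L_8)$ holds generically by Theorem 3.1(ii). ∎

Note that $(L_7)$ applies to all quintic arcs. Theorem 4.1 therefore excludes order 8 for every approximation scheme, whatever nodes or parametrizations it uses.

## 5. Step Counts for the Penalty Function.

We now return to $p_\mu$. Lemma 2.1 and Theorems 3.1 and 4.1 give the following result at once.

**THEOREM 5.1.** *Suppose Assumption 2.1 holds with $n=3$ and $m=2$. For generic constraints and every even $d\ge2$,*

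$$N_d(\mu)=\Theta\big(\mu^{-1/(3d)}\big).$$

*For generic constraints and odd $d\ge3$,*

$$\mu^{-1/(3d+1)}/K\le N_d(\mu)\le K\mu^{-1/(3d-1)}.$$

*For $d=5$, each of the rates $\Theta(\mu^{-1/14})$ and $\Theta(\mu^{-1/16})$ occurs on a nonempty open set of constraints.*

With $d=2$, the theorem shows that the third-order accuracy of the Coleman–Yuan curve is the best that parabolas can guarantee for general constraints. When there are more degrees of freedom than constraints, a higher order is available, and a short argument suffices.

Define the symmetric bilinear map $B:\mathbb R^{n-m}\times\mathbb R^{n-m}\to\mathbb R^m$ by

$$B(v,w)_i=v^TZ^T\nabla^2c_i(x_0)Zw.$$

**ASSUMPTION 5.1.** *There are vectors $v$ and $w$ such that $B(v,w)=0$ and the linear maps $B(v,\cdot)$ and $B(w,\cdot)$ are onto.*

For $m=1$ this holds whenever $B$ has rank at least 2. It holds for generic $B$ whenever $n\ge2m+1$.

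To see the latter, fix bases $\{v_i\}$ of $\mathbb R^{n-m}$ and $\{y_i\}$ of $\mathbb R^m$. Take $v=v_1$ and solve $B(v,w)=0$ for $w\in v_2+\operatorname{span}\{v_1,v_3,\dots,v_{m+1}\}$. The solution is rational in $B$, so it suffices to check the rank conditions on one example. Such an example is given by $B(v_1,v_2)=0$, $B(v_1,v_1)=B(v_2,v_2)=y_1$, and $B(v_1,v_{i+1})=B(v_2,v_{i+1})=y_i$ for $2\le i\le m$.

**THEOREM 5.2.** *Suppose Assumptions 2.1 and 5.1 hold and $d\ge2$. Then $N_d(\mu)=O(\mu^{-1/(4d)})$. If in addition the feasible set lies on a sphere, then $N_d(\mu)=\Theta(\mu^{-1/(4d)})$.*

*Proof.* Assumption 5.1 persists under small changes of $v$, with a corresponding change of $w$, and under a change of sign of $v$. So we may assume $\nabla f(x_0)^TZv<0$.

Near a feasible point $x$, write the feasible set as $x+Z_xz+Y_xg_x(z)$, with smooth orthonormal tangent and normal bases and $Z_{x_0}=Z$. The quadratic part $Q$ of $g_{x_0}$ is $B$ followed by a nonsingular linear map. For $z(t)=vt+z_2t^2+\dots+z_dt^d$, consider the equations

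$$[t^k]\ \rho^{-2}g_x(\rho z(t))=0,\qquad d<k<2d. \tag{5.1}$$

They extend smoothly to $\rho=0$. At $\rho=0$ and $x=x_0$ they are solved by $z=vt+wt^d$, because then $Q(z,z)=Q(v,v)t^2+Q(w,w)t^{2d}$.

The linearization there is $2Q(v,\delta z_d)$ for $k=d+1$, and $2Q(w,\delta z_i)$ for $k=d+i$ with $2\le i<d$. It is surjective. Hence, for a fixed small $\rho>0$, system (5.1) has bounded solutions for all feasible $x$ near $x_0$. Truncating $x+\rho Z_xz(t)+Y_xg_x(\rho z(t))$ after degree $d$ gives $(U_{2d})$.

Now suppose the feasible set lies on the sphere $\|x-\bar x\|=r$. Let $P$ be an arc in $D$, parametrized on $[0,1]$, on which $\|c\|\le\epsilon$ with $\epsilon$ small. The polynomial $\|P-\bar x\|^2-r^2$ has degree at most $2d$ and is $O(\epsilon)$ on $[0,1]$. It is therefore bounded by 1 on $[-T,T]$, where $T=\epsilon^{-1/(2d)}/K$.

So $P$ is bounded on $[-T,T]$, and Markov's inequality gives $\|P'\|\le K/T$ there. The diameter of the arc is thus $O(\epsilon^{1/(2d)})$, which is $(L_{2d})$. Lemma 2.1 completes the proof. ∎

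For the circle and other conics, approximation of order $2d$ is known from the work of Lyche and Mørken [14] and Floater [5, 6].

## 6. Discussion and Concluding Remarks.

Counting parameters predicts order $\lceil3d/2\rceil$ for space curves. We have shown that $\lfloor3d/2\rfloor$ is generically attained in every degree, and that the floor cannot in general be replaced by the ceiling.

Parity enters for a simple reason. For even $d$, the equations for the conjectured order leave one parameter free. This parameter can be used to rescale the curve until it is close to the twisted cubic, so that a single real solution serves all generic curves. For odd $d$ no parameter is free, and the existence of a real solution can depend on the curve, as it does in section 4.

Several cases remain open. We do not know which of the two orders occur for odd $d\ge7$. We have not treated the conjecture in the plane or for $n\ge4$. We also do not know whether the polynomial $\xi^*$ of Lemma 3.2 always has $\xi_1^*\ne0$. If it does, Theorem 3.1(i) holds at every point of nonzero torsion.

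The step counts have a limited scope. The lower bounds cover monotone and nonmonotone searches whose arcs stay in the set (2.1), whatever information is used to choose the arcs. They do not cover methods which jump out of that set and return. The upper bounds use higher derivatives of $c$, have constants which depend on $d$ and on the problem, and do not count the cost of finding an arc. Whether such arcs can be estimated cheaply enough to improve the quasi-Newton method of [4] in practice is a question for further work.

## REFERENCES

[1] C. de Boor, K. Höllig and M. Sabin, "High accuracy geometric Hermite interpolation", *Computer Aided Geometric Design* 4 (1987) 269–278.

[2] T. Brysiewicz, "Necklaces count polynomial parametric osculants", arXiv:1807.03408.

[3] X.-D. Chen, W. Ma and J. Zheng, "Geometric interpolation method in $R^3$ space with optimal approximation order", *Computer-Aided Design and Applications* 7 (2010) 919–928.

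[4] T.F. Coleman and W. Yuan, "A quasi-Newton $L_2$-penalty method for minimization subject to nonlinear equality constraints", Technical Report, Cornell University (Ithaca, NY).

[5] M.S. Floater, "High order approximation of conic sections by quadratic splines", *Computer Aided Geometric Design* 12 (1995) 617–637.

[6] M.S. Floater, "An $O(h^{2n})$ Hermite approximation for conic sections", *Computer Aided Geometric Design* 14 (1997) 135–151.

[7] F. Goyens and G.N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints", arXiv:2601.02134 (2026).

[8] K. Höllig and J. Koch, "Geometric Hermite interpolation", *Computer Aided Geometric Design* 12 (1995) 567–580.

[9] K. Höllig and J. Koch, "Geometric Hermite interpolation with maximal order and smoothness", *Computer Aided Geometric Design* 13 (1996) 681–695.

[10] G. Jaklič, J. Kozak, M. Krajnc and E. Žagar, "On geometric interpolation by planar parametric polynomial curves", *Mathematics of Computation* 76 (2007) 1981–1993.

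[11] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function", *Optimization Methods and Software* 28 (2013) 478–484.

[12] J. Kozak and E. Žagar, "On geometric interpolation by polynomial curves", *SIAM Journal on Numerical Analysis* 42 (2004) 953–967.

[13] S.K. Lando and A.K. Zvonkin, *Graphs on Surfaces and Their Applications* (Springer, Berlin, 2004).

[14] T. Lyche and K. Mørken, "A metric for parametric approximation", in: *Curves and Surfaces in Geometric Design* (A K Peters, Wellesley, MA, 1994) 311–318.

[15] A. Rababah, "Taylor theorem for planar curves", *Proceedings of the American Mathematical Society* 119 (1993) 803–810.

[16] A. Rababah, "High order approximation method for curves", *Computer Aided Geometric Design* 12 (1995) 89–102.

[17] K. Scherer, "Parametric polynomial curves of local approximation order 8", in: *Curve and Surface Fitting*, 375–384.

[18] W.W. Stothers, "Polynomial identities and Hauptmoduln", *Quarterly Journal of Mathematics* 32 (1981) 349–370.

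[19] U. Zannier, "On Davenport's bound for the degree of $f^3-g^2$ and Riemann's existence theorem", *Acta Arithmetica* 71 (1995) 107–137.
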